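# Certified sparse clustering for extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that identify the clusters of extremal coordinates of a random vector depend on a threshold. We ask how far the data can confirm that this threshold is high enough. A confidence set is called honest if it keeps its coverage under a prior bound on the pre-asymptotic bias. We determine, up to a logarithmic factor, the smallest Hellinger diameter of an honest set for the cluster probabilities. The result holds in any dimension, for any prior bound and any smaller actual bias. Suppose that the bias at tail probability $u$ is known to be at most $u^{\rho_0}$, and that the number $s$ of extremal clusters is a power of the sample size $n$. Then an honest set can shrink at the optimal estimation rate for every exponent $\rho>\rho_0$, up to logarithms, if and only if $\rho_0\ge 1/2$ and $s\ge n^{1/(1+\rho_0)}$. With a bounded number of clusters no adaptation is possible. The optimal diameter is attained by an algorithm which selects the threshold and the clusters by minimizing a finite-sample bound on its own error.

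*Keywords:* Euclidean projection onto the simplex, honest confidence sets, multivariate extremes, threshold selection

## 1 Introduction

This article deals with the accuracy that can be guaranteed when the tail dependence of a random vector $\mathbf X\in\mathbb R^d_+$ is inferred from a sample. We assume that $\mathbf X$ is regularly varying and that its $\ell^1$-norm $|\mathbf X|$ has a continuous distribution. In large dimension, a common first step is to look for the groups of coordinates which are large together (Goix et al. (2017), Chiapino et al. (2019), Simpson et al. (2020)).

We work in the framework of Meyer and Wintenberger (2021, 2024). For a nonempty $\beta\subset\{1,\dots,d\}$, called a *cluster*, let $C_\beta$ be the set of points of the unit simplex with support $\beta$. Let $\pi$ be the Euclidean projection onto the simplex. Proposition 2 of Meyer and Wintenberger (2021) gives the existence of the limits
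$$
p_t(\beta):=\mathbb P\big(\pi(\mathbf X/t)\in C_\beta\mid |\mathbf X|>t\big)\to p^*(\beta),\qquad t\to\infty. \tag{1.1}
$$
The clusters with $p^*(\beta)>0$ are the *extremal clusters*. The others may still be observed at a finite threshold, and are then called *biased*. Given an iid sample ordered by decreasing norm, inference on $p^*$ relies on the counts
$$
T_{n,k}(\beta)=\sum_{j=1}^k\mathbf 1\big\{\pi(\mathbf X_{(j)}/|\mathbf X_{(k+1)}|)\in C_\beta\big\}, \tag{1.2}
$$
where $k$ is the *level*.

The algorithm MUSCLE of Meyer and Wintenberger (2024) chooses both the level and the number of clusters by penalized likelihood. Butsch and Fasen-Hartmann (2024, 2026) study further criteria, and their consistency for the number of clusters along a given sequence of levels. Other rules for the level are proposed by Wan and Davis (2019) and reviewed by Belzile and Davison (2026). For the tail index there are rules with adaptive risk bounds (Boucheron and Thomas (2015), Lederer et al. (2025)).

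A risk bound does not tell the user how accurate the output is, since it involves the unknown bias. Confidence regions based on limit theorems, such as those of Meyer and Wintenberger (2024) or Bücher et al. (2026), require this bias to be negligible at the chosen level. The question is therefore whether the sample can verify such a requirement.

For the tail index the answer is negative. Carpentier and Kim (2014) show that intervals with uniform coverage cannot adapt over nested second-order classes unless part of the model is removed. The recent preprint arXiv:2612.08077 obtains honest sets for the tail index when the bias has an expansion in finitely many powers. We know of no counterpart for tail dependence.

In this article we answer the question for the vector $p^*$, and the answer is different. Suppose that the Hellinger distance between $p_t$ and $p^*$ is known to be at most $u^{\rho_0}$, where $u=\mathbb P(|\mathbf X|>t)$. Suppose that it is in fact at most $u^\rho$ with $\rho>\rho_0$, and that there are at most $s$ extremal clusters. The best rate of estimation is then $(s/n)^{\rho/(1+2\rho)}$. We prove that the smallest diameter of a confidence set valid under the prior bound is, up to a logarithmic factor,
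$$
\Big(\frac{\sqrt s}{n}\Big)^{\frac{\rho_0}{1+2\rho_0}}+
\begin{cases}
(s/n)^{\frac{\rho}{1+2\rho}}, & \rho\ge 1/2,\\[4pt]
(s/n)^{\frac{\rho_0}{1+4\rho_0-2\rho}}, & \rho<1/2.
\end{cases} \tag{1.3}
$$
Three regimes appear.

- If $s$ is bounded, the order of the diameter does not depend on $\rho$.
- If $\rho\ge1/2$ and $s$ is large, the diameter has the order of the estimation error. The data then certify a level much larger than the one allowed by the prior bound.
- If $\rho_0<\rho<1/2$, a polynomial gap remains between estimation and certification, however many clusters there are.

Formula (1.3) is a special case of Theorem 1, which allows arbitrary bounds on the bias.

Several ingredients come from other areas. Splitting the sample and estimating the loss without bias is the method of Robins and van der Vaart (2006). The gain from $s$ to $\sqrt s$ is classical for quadratic losses (Li (1989), Baraud (2004)). For the Hellinger loss this method does not suffice, because testing with a Hellinger tolerance is almost as hard as estimation (Daskalakis et al. (2018)). Canonne et al. (2022) quantify the price of tolerance for a single sample in total variation, and a geometric mean similar to our (2.2) appears in their result.

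Following Acharya et al. (2015), we fit in a loss stronger than the one we certify. The new point is that such a fit can be obtained by correcting each cluster along all intermediate levels, and that this is optimal. The correction is a relative of the pointwise rules of Goldenshluger and Nemirovski (1997) and Lepski et al. (1997). The lower bounds use the perturbation of Paninski (2008) and moment matching as in Wu and Yang (2016).

**Outline of the paper.** Section 2 defines the classes of distributions and the rates. Section 3 states the optimal diameter and the criterion for adaptation. Section 4 describes the two steps of the procedure and gives an oracle inequality for its diameter. All proofs are in the Supplementary Material, after the references.

## 2 Preliminaries

### 2.1 Notation

We write $\mathcal P_d^*$ for the set of clusters, $\mathcal S^*$ for the set of extremal clusters and $s^*$ for its cardinality. We set $\bar F(t)=\mathbb P(|\mathbf X|>t)$. Functions of vectors act componentwise, $\|\cdot\|$ is the Euclidean norm, and $p(S)=\sum_{\beta\in S}p(\beta)$. For nonnegative vectors $p,q$ indexed by $\mathcal P_d^*$, the Hellinger distance is
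$$
h(p,q)=\|\sqrt p-\sqrt q\|/\sqrt2 .
$$
This is the loss used by Meyer and Wintenberger (2024). Diameters refer to $h$, so a set of probability vectors has diameter at most $1$.

The sample size is $n\ge2$ and $\delta\in(0,1/10]$ is fixed. The letters $c,C$ denote positive absolute constants, and $C_\delta$ depends only on $\delta$. No constant depends on $d$.

### 2.2 Bias envelopes and honest sets

An *envelope* is a continuous nondecreasing function $B:[0,1]\to[0,1]$ with $B(0)=0$ and $B(1)=1$. Let $\mathcal H(B)$ be the class of regularly varying distributions on $\mathbb R_+^d$, with continuous norm, such that
$$
h(p_t,p^*)\le B(\bar F(t)),\qquad t>0. \tag{2.1}
$$
Let $\mathcal H(B,s)$ be the subclass where $s^*\le s$. By (1.1), every distribution considered here has an envelope. The number of biased clusters is not restricted.

Throughout, $A$ is an envelope known to the statistician. A random set $\widehat{\mathcal C}$ of probability vectors, built from the sample, is *honest* over a class if
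$$
\mathbb P(p^*\in\widehat{\mathcal C})\ge1-\delta
$$
for every distribution in the class. We look for sets which are honest over $\mathcal H(A)$ and small over $\mathcal H(B,s)$, where $B\le A$ and $s$ are unknown.

**Example 1.** Suppose that the spectral measure has a positive density on a face $C_{\beta_0}$. Then every nonempty $\beta\subset\beta_0$ is extremal, since $\pi$ maps a neighbourhood of twice the barycentre of $C_\beta$ into $C_\beta$. Hence $s^*\ge 2^{|\beta_0|}-1$. The number of extremal clusters is thus a power of $n$ as soon as one group of dependent coordinates has size of order $\log n$.

### 2.3 Impact of the level on what can be certified

At tail probability $u$ there are about $nu$ extreme observations. We set
$$
\sigma(u)=\sqrt{\frac{s}{nu}},\qquad 
\gamma(u)=\Big[\sigma(u)\Big(B(u)+\frac1{\sqrt{nu}}\Big)\Big]^{1/2}. \tag{2.2}
$$
Here $\sigma(u)$ is the stochastic error of the whole vector of counts. The quantity $\gamma(u)$ is the geometric mean of this error and of the total error for a single parameter. We define
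$$
r_n=\sup_{0<u\le1}\min\{B(u),\sigma(u)\},\qquad
\Delta_n=\sup_{0<u\le1}\min\{A(u),\sigma(u),\gamma(u)\}. \tag{2.3}
$$

The rate $r_n$ is the usual balance between bias and variance. For fixed $s$ and $B(u)=u^\rho$ it has the order found by Drees and Huang (1998) for the stable tail dependence function. Since $A\ge B$ and $\gamma\ge\min(B,\sigma)$, we have $r_n\le\Delta_n$.

Informally, $\min\{\sigma(u),\gamma(u)\}$ is the largest change in the cluster probabilities that can go unnoticed beyond tail probability $u$. The prior bound allows a change of size $A(u)$, and $\Delta_n$ is the worst case over $u$.

## 3 Optimal size of honest confidence sets

### 3.1 Arbitrary envelopes

**Theorem 1.** *Let $A$ be an envelope.*

1. *The set $\widehat{\mathcal C}$ given by Algorithm 1 below depends only on the sample, $A$ and $\delta$. It is honest over $\mathcal H(A)$. For every envelope $B\le A$, every $s\le n$ and every distribution in $\mathcal H(B,s)$,*
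$$
\mathbb P\big(\operatorname{diam}\widehat{\mathcal C}\le C_\delta\sqrt{\log n}\;\Delta_n\big)\ge1-\delta .
$$
2. *Let $B\le A$ and $2\le s\le\min(n,2^d-1)$. Consider any set which is honest over $\mathcal H(A,s)$. If its diameter is at most $R$ with probability at least $1-\delta$ for every distribution in $\mathcal H(B,s)$, then*
$$
R\ge c\,\max\Big\{r_n,\ \frac{\Delta_n}{\sqrt{\log s}}\Big\}.
$$

The set in the second part may depend on $B$ and $s$. Not knowing them therefore costs at most a logarithmic factor. The proof also shows that no estimator has error of smaller order than $r_n$ over $\mathcal H(B,s)$.

**Remark 1.** A prior envelope cannot be avoided. If a set is honest over all regularly varying distributions, inequality (S.5) below, applied with $u=1/n$ and $A(1/n)=1$, gives $R\ge c$.

### 3.2 A criterion for adaptation

We now take $A(u)=u^{\rho_0}$ and $B(u)=u^\rho$ with $\rho>\rho_0>0$. Multiplying both by a constant $L\ge1$ and truncating at $1$ changes $r_n$ and $\Delta_n$ by at most a factor $L$.

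**Proposition 1.** *For $s\le n$ we have $r_n=(s/n)^{\rho/(1+2\rho)}$, and $\Delta_n$ is within a factor $2$ of the expression (1.3).*

Let $s=\lceil n^\nu\rceil$ with $0<\nu<1$, and let $2^d>s$. We say that a sequence of sets, honest over $\mathcal H(A)$, *adapts to $\rho$* if for large $n$ its diameter is at most $r_n$ times a power of $\log n$, with probability at least $1-\delta$, uniformly over $\mathcal H(B,s)$.

**Theorem 2.** *There exist honest sets which adapt to $\rho$ if and only if*
$$
\rho\ge\frac12\qquad\text{and}\qquad \nu\ge\frac{2(\rho-\rho_0)}{2\rho-\rho_0+2\rho\rho_0}. \tag{3.1}
$$
*In that case Algorithm 1 adapts to $\rho$. If both inequalities are strict, its diameter is $O(r_n)$ with probability at least $1-\delta$, without any logarithmic factor. In particular, a single sequence of honest sets adapts to every $\rho>\rho_0$ if and only if*
$$
\rho_0\ge\frac12\qquad\text{and}\qquad\nu\ge\frac1{1+\rho_0}.
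$$

**Example 2.** For $\rho_0=1/2$, adaptation to $\rho=1$ is possible exactly when $\nu\ge2/5$. For $\rho_0=1/4$ and $\nu=4/5$, it is possible for every $\rho\ge1/2$ and for no $\rho\in(1/4,1/2)$. Thus a large improvement on the prior bound can be fully certified while a small one cannot.

**Remark 2.** A ball around $T_{n,k}/k$ which bounds the bias by $A(k/n)$ has radius of order at least $(s/n)^{\rho_0/(1+2\rho_0)}$. For every $\nu\in(0,1)$ and $\rho>\rho_0$, expression (1.3) is smaller by a power of $n$. There is therefore a polynomial gain even when (3.1) fails.

**Remark 3.** The value $1/2$ has an interpretation in terms of hidden regular variation. Let $\alpha$ be the tail index of $\mathbf X$. Suppose that $\bar F(t)p_t(\beta)$ is regularly varying with index $-\alpha(\beta)$ for some $\beta\notin\mathcal S^*$. Since $2h(p_t,p^*)^2\ge p_t(\beta)$, we must have $\rho\le(\alpha(\beta)-\alpha)/(2\alpha)$. Hence $\rho\ge1/2$ requires $\alpha(\beta)\ge2\alpha$, which is the index of the joint tail of two independent coordinates.

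## 4 Methodology

Let $N=\lfloor n/2\rfloor$. The first $N$ observations are used for fitting and the next $N$ for validation. Put $K=(2+\log_2n)^4$, and let $G$ be the smallest odd integer with $G\ge8\log(4K/\delta)$. Thus $G$ is of order $\log\log n$.

The set of levels $\mathcal K$ consists of the powers of two in $[16G,N/2]$. For $i\in\mathcal K$, let $t_i$ be the $(i+1)$-th largest norm in the first half, and set
$$
u_i=2i/N,\qquad \hat p_i=T_{N,i}/i .
$$
A *candidate* is a quadruple $\tau=(k,l,m,a)$, where $k\le l$ belong to $\mathcal K$, and $m$ and $1/a$ are powers of two in $[1,2n]$. There are at most $K$ candidates. The candidate $\tau$ fits $m$ clusters at level $l$ and validates them at the more extreme level $k$.

### 4.1 Fitting step

Let $S$ consist of the $m$ most frequent clusters at level $l$, or of all observed ones if there are fewer. Ties are broken in a fixed order. For the levels $i$ between $k$ and $l$, put
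$$
w_i=\sqrt{2\log_2(2l/i)/i}.
$$
For each $\beta\in S$, start from $z=\sqrt{\hat p_l(\beta)}$. For $i=l/2,l/4,\dots,k$ in turn, replace $z$ by the nearest point of the interval
$$
I_i(\beta)=\big[\sqrt{\hat p_i(\beta)}-2w_i,\ \sqrt{\hat p_i(\beta)}+2w_i\big]. \tag{4.1}
$$
The value $z$ remains nonnegative. Set $q_\tau(\beta)=z^2$, and set $q_\tau=0$ outside $S$. A cluster thus keeps its frequency at level $l$ unless a more extreme level contradicts it.

### 4.2 Validation step

Write $q=q_\tau$ and $p=p_{t_k}$. We replace the squared Hellinger distance by the quantity
$$
Q=\sum_{\beta\in S}\frac{(p(\beta)-q(\beta))^2}{q(\beta)+a}+p(S^c),
$$
which can be estimated without bias.

**Lemma 1.** *We have*
$$
h(p,q)^2-\frac{ma}2\ \le\ Q\ \le\ 4ma+\frac6a\sum_{\beta\in S}\big(\sqrt{p(\beta)}-\sqrt{q(\beta)}\big)^4+p(S^c).
$$

The upper bound involves fourth powers of the errors. The corrections (4.1) are designed to control them.

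Take the observations of the second half whose norm exceeds $t_k$. Split them, in the order of their indices, into $G$ groups of equal size $M$, with $M$ as large as possible. The candidate is discarded if $M<2$. In one group, let $T'(\beta)$ count the observations with $\pi(\mathbf X_j/t_k)\in C_\beta$, and compute
$$
\widetilde Q=\sum_{\beta\in S}\frac1{q(\beta)+a}\Big[\frac{T'(\beta)(T'(\beta)-1)}{M(M-1)}-2q(\beta)\frac{T'(\beta)}M+q(\beta)^2\Big]+\frac{T'(S^c)}M .
$$
Let $\widehat Q$ be the median of the $G$ values. We define
$$
D=ma+\frac{10^4}{aM^2},\qquad \hat r_\tau=\sqrt{2(\widehat Q+D)_+},\qquad \widehat R_\tau=\hat r_\tau+A(u_k). \tag{4.2}
$$

**Proposition 2.** *For every distribution with continuous norm, with probability at least $1-\delta/4$, all retained candidates satisfy*
$$
h(q_\tau,p_{t_k})^2\le\hat r_\tau^2\le3(Q+D). \tag{4.3}
$$
*If the distribution belongs to $\mathcal H(A)$, then with probability at least $1-\delta$ they all satisfy $h(q_\tau,p^*)\le\widehat R_\tau$.*

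The first assertion does not use regular variation. The prior envelope is needed only beyond the threshold $t_k$, and $k$ may be much smaller than the number of clusters.

### 4.3 Algorithm: CLusters of Extremes with VERified radius (CLEVER)

> **Algorithm 1 (CLEVER).**
>
> **Data:** a sample $\mathbf X_1,\dots,\mathbf X_n$, an envelope $A$ and a number $\delta$.
>
> 1. For each $i\in\mathcal K$, compute $t_i$ and $\hat p_i$.
> 2. For each candidate $\tau$, compute $q_\tau$ by (4.1) and $\widehat R_\tau$ by (4.2).
> 3. Choose a retained candidate $\hat\tau$ which minimizes $\widehat R_\tau$.
>
> **Output:** the clusters $S$ of $\hat\tau$, the weights $q_{\hat\tau}$, and the set $\widehat{\mathcal C}$ of probability vectors within distance $\widehat R_{\hat\tau}$ of $q_{\hat\tau}$. If no candidate is retained, $\widehat{\mathcal C}$ is the set of all probability vectors.

Only observed clusters are stored, and the number of candidates is polylogarithmic in $n$.

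**Theorem 3.** *Let $s\le n$ and let the distribution belong to $\mathcal H(B,s)$. With probability at least $1-\delta$, the diameter of $\widehat{\mathcal C}$ is at most*
$$
C_\delta\min_{\substack{k,l\in\mathcal K\\k\le l}}\bigg\{A(u_k)+B(u_l)+\sqrt{\frac sl}+s^{1/4}\sqrt{\frac Gk}+\Big(s\sum_{\substack{i\in\mathcal K\\k\le i\le l}}\frac{B(u_i)^2}{i}\log_2\frac{2l}i\Big)^{1/4}\bigg\}. \tag{4.4}
$$

For $B(u)=u^\rho$, the terms of the sum are proportional to $i^{2\rho-1}\log_2(2l/i)$. If $\rho>1/2$, the sum is dominated by the fitting level and costs no more than estimation. If $\rho<1/2$, it is dominated by the validation level. This is the origin of the transition in Theorem 2.

**Remark 4.** The radius also certifies the list of clusters. On the coverage event of Proposition 2,
$$
p^*(\mathcal S^*\setminus S)+q_{\hat\tau}(S\setminus\mathcal S^*)\le2\widehat R_{\hat\tau}^2 .
$$
The left side adds the mass of the missed extremal clusters and the weight given to biased ones. On the same event, the loss $h(\hat\zeta,p^*)$ of any estimator $\hat\zeta$, such as the output of MUSCLE, is within $\widehat R_{\hat\tau}$ of the observable quantity $h(\hat\zeta,q_{\hat\tau})$.

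## 5 Conclusion

We have determined how much of the accuracy of sparse clustering can be certified from the sample. The answer is the rate $\Delta_n$, which does not depend on the dimension or on the number of biased clusters. With few extremal clusters, an honest set must rely on the prior bound. With many, the data can justify the optimal level, provided that the Hellinger bias decays at least like the square root of the tail probability.

The upper bounds use the projection only through the counts. They therefore also apply to the masses of the spectral measure on any finite partition of the simplex into continuity sets.

Some limitations remain. For general envelopes the two bounds of Theorem 1 differ by a logarithmic factor. The constants in Algorithm 1 are conservative, and we have not studied their numerical calibration. Finally, the observations are independent and are not standardized by ranks.

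## References

Acharya, J., Daskalakis, C. and Kamath, G. (2015). Optimal testing for properties of distributions. *Advances in Neural Information Processing Systems* **28**.

arXiv:2612.08077 (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. Preprint.

Baraud, Y. (2004). Confidence balls in Gaussian regression. *The Annals of Statistics* **32**, 528–551.

Belzile, L. R. and Davison, A. C. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.

Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. *Electronic Journal of Statistics* **9**, 2751–2792.

Bücher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

Butsch, L. and Fasen-Hartmann, V. (2024). Information criteria for the number of directions of extremes in high-dimensional data. arXiv:2409.10174.

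Butsch, L. and Fasen-Hartmann, V. (2026). Statistical inference for extremal directions in high-dimensional spaces. arXiv:2603.26618.

Canonne, C. L., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *Proceedings of the 35th Conference on Learning Theory*.

Carpentier, A. and Kim, A. K. H. (2014). Adaptive confidence intervals for the tail coefficient in a wide second order class of Pareto models. *Electronic Journal of Statistics* **8**, 2066–2110.

Chiapino, M., Sabourin, A. and Segers, J. (2019). Identifying groups of variables with the potential of being large simultaneously. *Extremes* **22**, 193–222.

Daskalakis, C., Kamath, G. and Wright, J. (2018). Which distribution distances are sublinearly testable? *Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms*.

Drees, H. and Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. *Journal of Multivariate Analysis* **64**, 25–47.

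Goix, N., Sabourin, A. and Clémençon, S. (2017). Sparse representation of multivariate extremes with applications to anomaly detection. *Journal of Multivariate Analysis* **161**, 12–31.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics* **6**, 135–170.

Lederer, J., Sabourin, A. and Taheri, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *The Annals of Statistics* **25**, 929–947.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *The Annals of Statistics* **17**, 1001–1008.

Meyer, N. and Wintenberger, O. (2021). Sparse regular variation. *Advances in Applied Probability* **53**, 1115–1148.

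Meyer, N. and Wintenberger, O. (2024). Multivariate sparse clustering for extremes. *Journal of the American Statistical Association* **119**. arXiv:2007.11848.

Okamoto, M. (1958). Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics* **10**, 29–35.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory* **54**, 4750–4755.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *The Annals of Statistics* **34**, 229–253.

Simpson, E., Wadsworth, J. L. and Tawn, J. A. (2020). Determining the dependence structure of multivariate extremes. *Biometrika* **107**, 513–532.

Wan, P. and Davis, R. A. (2019). Threshold selection for multivariate heavy-tailed data. *Extremes* **22**, 131–166.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* **62**, 3702–3720.

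# Supplementary material: Proofs

### S.1 The random thresholds

Since the norm is continuous, $\bar F(t_i)$ is the $(i+1)$-th smallest of $N$ independent uniform variables. Given $t_i$, the $i$ largest observations, taken in random order, are iid with the law of $\mathbf X$ given $|\mathbf X|>t_i$. Hence $T_{N,i}$ is conditionally multinomial with parameters $i$ and $p_{t_i}$.

Let $\Omega$ be the event that $\bar F(t_i)\le u_i$ for all $i\in\mathcal K$. Chernoff's bound gives
$$
\mathbb P(\Omega^c)\le\sum_{i\in\mathcal K}\mathbb P\big(\mathrm{Bin}(N,2i/N)\le i\big)\le\sum_{i\in\mathcal K}e^{-i/4}\le2e^{-4G}\le\delta/16. \tag{S.1}
$$

Now fix $k\in\mathcal K$. In the same way, $\mathbb P(\bar F(t_k)<k/(2N))\le e^{-k/6}$. Outside this event, the second half contains fewer than $k/4$ exceedances of $t_k$ with probability at most $e^{-k/16}$. Since $k\ge16G$, the group size at level $k$ satisfies
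$$
\mathbb P\big(M\ge k/(8G)\ge2\big)\ge1-2e^{-G}\ge1-\delta/16. \tag{S.2}
$$

### S.2 Proof of Lemma 1

Fix $\beta\in S$, drop it from the notation, and put $e=|\sqrt p-\sqrt q|$. Then $(p-q)^2=e^2(\sqrt p+\sqrt q)^2$, and
$$
\tfrac12(q+e^2)\le(\sqrt p+\sqrt q)^2\le(2\sqrt q+e)^2\le8q+2e^2 .
$$
If $e^2>a$, the left inequality gives $(p-q)^2/(q+a)\ge e^2/2$. Hence in all cases
$$
e^2\le a+2\frac{(p-q)^2}{q+a}.
$$
The right inequality gives
$$
\frac{(p-q)^2}{q+a}\le8e^2+\frac{2e^4}a\le4a+\frac{6e^4}a .
$$
We sum over $S$ and use $2h(p,q)^2=\sum_Se^2+p(S^c)$. ∎

### S.3 Proof of Proposition 2

Fix a candidate. Condition on the first half and on the number of exceedances of $t_k$ in the second half. The clusters observed in the groups are then iid with law $p=p_{t_k}$, and $\widetilde Q$ is a U-statistic of order two with mean $Q$.

In its Hoeffding decomposition, the linear part is the centred empirical mean of the function $g$ equal to $2(p-q)/(q+a)$ on $S$ and to $1$ on $S^c$. The degenerate part has as kernel an orthogonal projection of $\mathbf 1\{\beta=\beta'\in S\}/(q(\beta)+a)$. Therefore
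$$
\operatorname{Var}\widetilde Q\le\frac1M\sum_\beta p\,g^2+\frac4{M^2}\sum_S\frac{p^2}{(q+a)^2}.
$$
On $S$, put $x=|p-q|/(q+a)$. Then $p/(q+a)\le1+x$ and $\sum_Sx^2\le Q/a$. It follows that
$$
\operatorname{Var}\widetilde Q\le\frac{4Q}M\Big(1+\sqrt{\frac Qa}\Big)+\frac8{M^2}\Big(m+\frac Qa\Big).
$$
The definition of $D$ gives $\sqrt m/M\le D/200$ and $1/(aM^2)\le D/10^4$. Hence
$$
\operatorname{Var}\widetilde Q\le\Big(\frac2{100}+\frac4{100}+\frac2{10^4}+\frac8{10^4}\Big)(Q+D)^2\le\frac{(Q+D)^2}{16}.
$$

By Chebyshev's inequality, $|\widetilde Q-Q|>(Q+D)/2$ has probability at most $1/4$. By Hoeffding's inequality, the same deviation for the median $\widehat Q$ has probability at most $e^{-G/8}\le\delta/(4K)$.

Thus, with probability at least $1-\delta/4$, all retained candidates satisfy
$$
Q+D\le2(\widehat Q+D)\le3(Q+D).
$$
Lemma 1 gives $h(p,q)^2\le Q+D$, which proves (4.3). If the distribution is in $\mathcal H(A)$, then $h(p_{t_k},p^*)\le A(u_k)$ on $\Omega$. The second assertion follows from (S.1) and the triangle inequality. ∎

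### S.4 Proof of Theorem 3

Let $k\le l$ attain the minimum in (4.4). These levels are deterministic. Let $m$ be the power of two with $s\le m<2s$. We write $B_i=B(u_i)$, and sums over $i$ run over the levels between $k$ and $l$. The set $S$ and the vector $q$ do not depend on $a$.

**Lemma 2.** *With $p=p_{t_k}$, we have*
$$
\mathbb E\Big[\mathbf 1_\Omega\sum_{S}(\sqrt p-\sqrt q)^4\Big]\le C\Big(\frac s{l^2}+\sum_iw_i^2B_i^2\Big),\qquad
\mathbb E\big[\mathbf 1_\Omega\,p(S^c)\big]\le C\Big(\frac sl+B_l^2\Big).
$$

*Proof.* Define the vectors
$$
\xi_i=\sqrt{\hat p_i}-\sqrt{p_{t_i}},\qquad b_i=\sqrt{p_{t_i}}-\sqrt p .
$$
Then $b_k=0$, and $\|b_i\|^2\le8B_i^2$ on $\Omega$.

*1. A deterministic bound.* Fix $\beta\in S$ and let $e=|\sqrt{q(\beta)}-\sqrt{p(\beta)}|$. Call a level $i\in[k,l]$ *bad* if $\sqrt{p(\beta)}\notin I_i(\beta)$. At a bad level, $|b_i(\beta)|>w_i$ or $|\xi_i(\beta)|>w_i$. At any other level, the correction does not increase the error and leaves it at most $4w_i$. There are three cases.

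- If no level is bad, then $e\le2w_l$.
- If the smallest bad level is $i>k$, then $e\le4w_{i/2}\le8w_i$.
- If $k$ is bad, then $|\xi_k(\beta)|>2w_k$, and $e\le|\xi_k(\beta)|+2w_k\le2|\xi_k(\beta)|$.

In each case,
$$
e^4\le8^4\Big[w_l^4+\sum_i\Big(w_i^2b_i(\beta)^2+\xi_i(\beta)^4\mathbf 1\{|\xi_i(\beta)|>w_i\}\Big)\Big]. \tag{S.3}
$$
Summed over $S$, the first two terms contribute at most $C(s/l^2+\sum_iw_i^2B_i^2)$ on $\Omega$. We bound the last term by its sum over all clusters.

*2. The extremal clusters.* The Kullback–Leibler divergence between Bernoulli laws with means $x$ and $y$ is at least $(\sqrt x-\sqrt y)^2$. Chernoff's bound therefore gives the inequality of Okamoto (1958),
$$
\mathbb P\big(i\,\xi_i(\beta)^2>v\mid t_i\big)\le2e^{-v},\qquad v>0 .
$$
For $i=2^{-j}l$ we have $iw_i^2=2(j+1)$. Integrating the tail bound gives
$$
\mathbb E\big[\xi_i(\beta)^4\mathbf 1\{|\xi_i(\beta)|>w_i\}\big]\le C\frac{(j+1)^2e^{-2j}}{i^2}=\frac C{l^2}(j+1)^2\Big(\frac4{e^2}\Big)^j .
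$$
The sum over $j$ and over $\beta\in\mathcal S^*$ is at most $Cs/l^2$.

*3. The other clusters.* Since $(\sqrt x-\sqrt y)^4\le(x-y)^2$, we have $\mathbb E[\xi_i(\beta)^4\mid t_i]\le p_{t_i}(\beta)/i$. On the event $\{\bar F(t_i)\le u_i\}$, which contains $\Omega$ and depends only on $t_i$,
$$
\sum_{\beta\notin\mathcal S^*}p_{t_i}(\beta)\le2h(p_{t_i},p^*)^2\le2B_i^2. \tag{S.4}
$$
These clusters thus contribute at most $\sum_i2B_i^2/i\le\sum_iw_i^2B_i^2$. This proves the first inequality.

*4. The mass outside $S$.* Since $m\ge s^*$, the choice of $S$ gives
$$
\hat p_l(S^c)\le\hat p_l((\mathcal S^*)^c)\le\|\sqrt{\hat p_l}-\sqrt{p^*}\|^2 .
$$
Hence, on $\Omega$,
$$
\sqrt{p(S^c)}\le\sqrt{\hat p_l(S^c)}+\|\sqrt{\hat p_l}-\sqrt p\|\le2\|\xi_l\|+CB_l .
$$
For every cluster, $\mathbb E[\xi_l(\beta)^2\mid t_l]\le\min\{1/l,\,2p_{t_l}(\beta)\}$. With (S.4) this gives $\mathbb E[\mathbf 1_\Omega\|\xi_l\|^2]\le s/l+4B_l^2$, which proves the second inequality. ∎

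We now prove the theorem. Put
$$
V=\frac s{l^2}+\sum_iw_i^2B_i^2+\frac{G^2}{k^2}.
$$
The quantity $(sV)^{1/4}$ is at most a constant times the expression in braces in (4.4). If $V>m$, it exceeds $1$ and there is nothing to prove. Otherwise $2/n\le\sqrt{V/m}\le1$, so the grid contains a value $a$ within a factor $2$ of $\sqrt{V/m}$.

Consider the candidate $\tau=(k,l,m,a)$. We intersect the events in (S.1), (S.2) and (4.3), and apply Markov's inequality at level $\delta/4$ to each bound of Lemma 2. With probability at least $1-\delta$, the candidate is retained and Lemma 1 gives
$$
\hat r_\tau^2\le3(Q+D)\le C_\delta\Big(ma+\frac Va+\frac sl+B_l^2\Big)\le C_\delta\Big(\sqrt{sV}+\frac sl+B_l^2\Big).
$$
The result follows from $\operatorname{diam}\widehat{\mathcal C}\le2\widehat R_{\hat\tau}\le2\hat r_\tau+2A(u_k)$. ∎

### S.5 Proof of Theorem 1, first part

Honesty follows from Proposition 2. It remains to bound (4.4).

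Since $s\le n$, there is $u^*\in(0,1]$ with $B(u^*)=\sigma(u^*)=r_n$. If $\mathcal K$ is empty, then $n\le C_\delta$, and the claim is trivial because $\Delta_n\ge r_n\ge n^{-1/2}$.

Otherwise, note that $4i\le nu_i\le6i$, and let $u_{\min}$ be the smallest $u_i$. Then $nu_{\min}\le192G$. If $u^*<u_{\min}$ or $A(u_{\min})>\Delta_n$, the inequality $\min(\sigma,\gamma)(u)\ge(nu)^{-1/2}$ gives $\Delta_n\ge(192G)^{-1/2}$. The claim is then trivial again, since $G\le C_\delta\log n$.

In the remaining case, let $l$ be the largest level with $u_l\le u^*$. Then $u_l>u^*/2$, so that $B(u_l)\le r_n$ and $\sigma(u_l)\le\sqrt2\,r_n$. Let $k$ be the largest level with $k\le l$ and $A(u_k)\le\Delta_n$. We claim that
$$
\gamma(u_i)\le2\Delta_n,\qquad k\le i\le l .
$$
For $u\le u^*$ we have $B(u)\le\sigma(u)$, and hence $\gamma(u)\le\sqrt2\,\sigma(u)$.

- If $k<i\le l$, then $A(u_i)>\Delta_n$. Therefore $\min(\sigma,\gamma)(u_i)\le\Delta_n$ and $\gamma(u_i)\le\sqrt2\,\Delta_n$.
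- If $i=k<l$, then $\gamma(u_k)\le\sqrt2\,\gamma(u_{2k})\le2\Delta_n$.
- If $i=k=l$, then $\gamma(u_l)\le\sqrt2\,\sigma(u_l)\le2r_n$.

Finally, $\sqrt s/k\le6\gamma(u_k)^2$ and $sB(u_i)^2/i\le6\gamma(u_i)^4$. The logarithms in (4.4) add up to at most $C\log^2n$. Hence (4.4) is at most $C_\delta(\sqrt G+\sqrt{\log n})\Delta_n$. ∎

### S.6 Proof of Theorem 1, second part

Let $\widehat{\mathcal C}$ and $R$ be as in the statement. Fix $u\in(0,1]$ and put $\kappa=5nu$. In this section the letters $m$, $a$ and $q$ are unrelated to the algorithm.

**1. A family of distributions.** Choose distinct clusters $\beta_1,\dots,\beta_s$, and let $\mathbf c_j$ be the barycentre of $C_{\beta_j}$. We have $\pi(y\mathbf c_j)=\mathbf c_j$ for $y\ge1$. Let $\mu_j$ be the law of $Y\mathbf c_j$ with $\mathbb P(Y>t)=2/t$ for $t\ge2$. Let $\mu_j'$ be the law of $Y\mathbf c_j$ with $Y$ uniform on $(1,2)$.

Fix a probability vector $q\in\mathbb R^s_+$. For $\lambda\in\mathbb R_+^s$ with $|\lambda|\ge\kappa$, put $\bar\lambda=\lambda/|\lambda|$ and
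$$
\Lambda_\lambda=\sum_j\lambda_j\mu_j+5n(1-u)\sum_jq_j\mu_j' .
$$
Let $P_\lambda$ be $\Lambda_\lambda$ divided by its total mass. This distribution is regularly varying and has a continuous norm. It satisfies $p_t=p^*=\bar\lambda$ for $t\ge2$, and $\bar F(2)\ge u$.

For $t<2$, the vector $p_t$ is a convex combination of $\bar\lambda$ and $q$. The convexity of $h^2$ then gives $h(p_t,p^*)\le h(q,\bar\lambda)$. Therefore $P_\lambda\in\mathcal H(B,s)$ whenever $h(\bar\lambda,q)\le B(u)$, and likewise for $A$.

A Poisson process with intensity $\Lambda_\lambda$ can be generated from independent $\mathrm{Poisson}(\lambda_j)$ counts by a mechanism which does not depend on $\lambda$. Its total intensity is at least $5n$, so it has fewer than $n$ points with probability at most $(5e^{-4})^n\le0.01$. Otherwise, $n$ of its points chosen at random form an iid sample from $P_\lambda$. We may thus regard $\widehat{\mathcal C}$ as a randomized function of the Poisson counts, at a cost of $0.01$ in each probability.

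**Lemma 3.** *Let $\varepsilon>0$, and let $\Pi_0,\Pi_1$ be priors on $\{|\lambda|\ge\kappa\}$. Suppose that the two resulting laws of the Poisson counts are within $0.1$ in total variation, and that*
$$
\Pi_0\big(h(\bar\lambda,q)\le\min\{B(u),\varepsilon/2\}\big)\ge0.9,\qquad
\Pi_1\big(\varepsilon\le h(\bar\lambda,q)\le A(u)\big)\ge0.8 .
$$
*Then $R\ge\varepsilon/2$.*

*Proof.* Suppose that $R<\varepsilon/2$. Let $E$ be the event that $\widehat{\mathcal C}$ is contained in the open ball with centre $q$ and radius $\varepsilon$. Under $\Pi_0$, coverage and the bound on the diameter give
$$
\mathbb P(E)\ge1-0.1-2\delta-0.01\ge0.69 .
$$
Under $\Pi_1$, coverage gives $\mathbb P(E)\le0.2+\delta+0.01\le0.31$. This contradicts the bound in total variation. ∎

**2. Dense perturbations.** Let $m=\lfloor s/2\rfloor$ and let $q$ be uniform on the first $2m$ coordinates. For $\theta\in(0,1]$ and $v\in\{-1,1\}^m$, define $\lambda^v$ by
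$$
\lambda^v_{2j-1}=\frac\kappa{2m}(1+\theta v_j),\qquad\lambda^v_{2j}=\frac\kappa{2m}(1-\theta v_j),
$$
any remaining coordinate being zero. Then $\theta/4\le h(\bar\lambda^v,q)\le\theta$.

Let $\Pi_0$ be the point mass at $\kappa q$, and let $\Pi_1$ be the law of $\lambda^v$ with $v$ uniform. The chi-square divergence between the laws of the counts equals
$$
\cosh(\kappa\theta^2/m)^m-1\le\exp\big(\kappa^2\theta^4/(2m)\big)-1 .
$$
For $\theta=\min\{A(u),cs^{1/4}\kappa^{-1/2}\}$ and $c$ small, this is at most $0.04$, and the total variation is at most $0.1$. Lemma 3 gives
$$
R\ge c\min\big\{A(u),\,s^{1/4}(nu)^{-1/2}\big\}. \tag{S.5}
$$

Next take $\theta=\min\{B(u),c\sqrt{s/\kappa}\}$, so that every $P_{\lambda^v}$ is in $\mathcal H(B,s)$. We use Assouad's argument. Two sign vectors which differ in one place give laws of the counts with Hellinger affinity at least $\exp(-\kappa\theta^2/m)$. For $c$ small, these laws are within $0.1$ in total variation. Hence, for $v$ uniform, any estimator $\hat v$ has expected Hamming error at least $0.45m$.

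A point of $\widehat{\mathcal C}$ is an estimator within $R$ of $p^*$ with probability at least $0.8$. Given any such estimator, let $\bar\lambda^{\hat v}$ be the nearest element of the family. Then $h(\bar\lambda^{\hat v},\bar\lambda^v)\le2R$ with probability at least $0.79$. Moreover,
$$
h(\bar\lambda^{\hat v},\bar\lambda^v)^2\ge\frac{\theta^2}{2m}\,\#\{j:\hat v_j\ne v_j\}.
$$
If $R<\theta/7$, the expected Hamming error is at most $(8/49+0.21)m<0.45m$, a contradiction. Taking the supremum over $u$ gives $R\ge c\,r_n$.

**3. Biased clusters masked by rare larger ones.** Let $s>80$ and $m=s-1$. We build two priors. Under the first, most of the $m$ small clusters keep their mass in the tail and a few gain mass. Under the second, a fixed proportion of them vanish.

Put $J=\lceil\log(10m)\rceil$ and $x_i=i^2/(15J)$ for $1\le i\le J$. For $0<a\le x_1/8$, let
$$
\Phi(y)=\prod_{i=1}^J(1-y/x_i),\qquad W(y)=y(y-a)(y-2a)\Phi(y).
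$$
Let $\omega$ be the signed measure with mass $a^2/W'(y)$ at each of the $J+3$ roots $y$ of $W$. It is a multiple of a divided difference, so it annihilates the polynomials of degree at most $J+1$.

Since $1\ge\Phi(a)\ge\Phi(2a)\ge1-2a\sum_ix_i^{-1}\ge1/2$, we have
$$
\omega(0)=\tfrac12,\qquad\omega(a)\in[-2,-1],\qquad\omega(2a)\in[\tfrac12,1].
$$
For the other roots we use $(x_i-a)(x_i-2a)\ge x_i^2/2$ and
$$
\prod_{j\ne i}\Big|1-\frac{i^2}{j^2}\Big|=\frac{(J-i)!\,(J+i)!}{2\,(J!)^2}\ge\frac12 .
$$
They give $|\omega(x_i)|\le4a^2/x_i^2$. Hence
$$
\sum_i|\omega(x_i)|\le0.07,\qquad\sum_ix_i|\omega(x_i)|\le7a^2/x_1 .
$$
The negative and positive parts of $\omega$ thus have a common mass in $[1,2]$. Let $\omega_0$ and $\omega_1$ be these two parts, normalized to probability measures. Then
$$
\int(\sqrt y-\sqrt a)^2\,d\omega_0\le\frac{7a^2}{x_1},\qquad
\int(\sqrt y-\sqrt a)^2\,d\omega_1\le2a,\qquad\omega_1(\{0\})\ge\frac14. \tag{S.6}
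$$

Expand $e^{-y}y^j/j!$ in powers of $y$. The terms of degree at most $J+1$ have the same integral under $\omega_0$ and $\omega_1$. Both measures are supported in $[0,J/15]$. The two Poisson mixtures are therefore within
$$
\sum_{r\ge J+2}\frac{(2J/15)^r}{r!}\le\sum_{r\ge J+2}\Big(\frac{2e}{15}\Big)^r\le e^{-J}\le\frac1{10m}
$$
in total variation.

For $b\in\{0,1\}$, let $\Pi_b$ be the law of $\lambda=(\lambda_1,\dots,\lambda_m,\kappa)$, where the $\lambda_j$ are iid with law $\omega_b$. The laws of the counts are then within $0.1$ in total variation. Put $\lambda^0=(a,\dots,a,\kappa)$ and $q=\bar\lambda^0$, and assume that $ma\le\kappa$. The inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$ gives
$$
h(\bar\lambda,q)^2\le2\|\sqrt\lambda-\sqrt{\lambda^0}\|^2/\kappa .
$$

Set $\varepsilon^2=ma/(32\kappa)$. By (S.6) and Markov's inequality,
$$
\Pi_0\big(h(\bar\lambda,q)^2\le4480\,\varepsilon^2a/x_1\big)\ge0.9,\qquad
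\Pi_1\big(h(\bar\lambda,q)^2\le1280\,\varepsilon^2\big)\ge0.9 .
$$
Under $\Pi_1$, at least $m/8$ coordinates vanish with probability at least $1-e^{-m/32}\ge0.9$. Each of them has $q_j\ge a/(2\kappa)$, so that $h(\bar\lambda,q)\ge\varepsilon$ on this event.

Since $a/x_1=480J\kappa\varepsilon^2/m$, we choose $a$ so that
$$
\varepsilon=c\min\Big\{A(u),\ \sqrt{\frac m{J\kappa}},\ \Big(\frac{B(u)^2m}{J\kappa}\Big)^{1/4}\Big\}.
$$
If $\varepsilon=0$, the bound (S.7) below is trivial. Otherwise, for a small absolute $c$, we have $a\le x_1/8$ and $ma\le\kappa$, and the hypotheses of Lemma 3 hold. We obtain
$$
R\ge\frac c{\sqrt{\log s}}\min\big\{A(u),\,\sigma(u),\,\sqrt{B(u)\sigma(u)}\big\}. \tag{S.7}
$$

**4. Conclusion.** Put $\gamma_1(u)=s^{1/4}(nu)^{-1/2}$ and $\gamma_2=\sqrt{B\sigma}$. Then $\gamma^2=\gamma_1^2+\gamma_2^2$, so that
$$
\min\{A,\sigma,\gamma\}\le\min\{A,\gamma_1\}+\min\{A,\sigma,\gamma_2\}. \tag{S.8}
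$$
For $s>80$ we combine (S.5) and (S.7). For $s\le80$ we have $\sigma\le3\gamma_1$, and (S.5) suffices. Taking the supremum over $u$ completes the proof. ∎

### S.7 Proof of Proposition 1

The equation $u^\rho=\sigma(u)$ gives $u^*=(s/n)^{1/(1+2\rho)}$ and the value of $r_n$. Since $\gamma_1\le\sigma$, each term on the right of (S.8) is at most the left side. Hence $\Delta_n$ is within a factor $2$ of the sum of their suprema.

The first supremum is $(\sqrt s/n)^{\rho_0/(1+2\rho_0)}$. For the second, note that
$$
\gamma_2(u)=(s/n)^{1/4}u^{(2\rho-1)/4},
$$
and that $\min(\sigma,\gamma_2)$ equals $\gamma_2$ on $(0,u^*]$ and $\sigma$ on $[u^*,1]$.

If $\rho\ge1/2$, this minimum is largest at $u^*$, where it equals $r_n\le A(u^*)$. The supremum is then $r_n$.

If $\rho<1/2$, the minimum is decreasing. It meets $A$ at a point $u\le u^*$, which solves $u^{\rho_0}=\gamma_2(u)$. This gives $u=(s/n)^{1/(1+4\rho_0-2\rho)}$, and the supremum is $u^{\rho_0}$. ∎

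### S.8 Proof of Theorem 2

For $\rho<1/2$, the inequality
$$
\frac{\rho_0}{1+4\rho_0-2\rho}<\frac\rho{1+2\rho}
$$
is equivalent to $(\rho-\rho_0)(1-2\rho)>0$, and therefore holds. The second condition in (3.1) is equivalent to
$$
\Big(1-\frac\nu2\Big)\frac{\rho_0}{1+2\rho_0}\ge(1-\nu)\frac\rho{1+2\rho}. \tag{S.9}
$$
By Proposition 1, we thus have $\Delta_n=O(r_n)$ under (3.1). Otherwise $\Delta_n/r_n$ grows like a positive power of $n$. The equivalence, and the fact that Algorithm 1 adapts, follow from Theorem 1.

The bound on $\nu$ in (3.1) is smaller than $1/(1+\rho_0)$ and tends to this value as $\rho\to\infty$. Since the algorithm does not depend on $\rho$, this proves the last assertion.

Finally, suppose that both inequalities in (3.1) are strict. Put $u^\circ=r_n^{1/\rho_0}\le u^*$. The strict form of (S.9) gives
$$
\sqrt s/(nu^\circ)\le n^{-\eta}r_n^2
$$
for some $\eta>0$ and all large $n$. In particular $nu^\circ\ge n^\eta$. We may therefore take the largest levels $k$ and $l$ with $u_k\le u^\circ$ and $u_l\le u^*$.

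The first three terms of (4.4) are then $O(r_n)$, and the fourth is $o(r_n)$. For $i=2^{-j}l$ we have $sB(u_i)^2/i\le Cr_n^42^{-j(2\rho-1)}$. The fourth power of the last term is thus at most
$$
Cr_n^4\sum_{j\ge0}(j+1)2^{-j(2\rho-1)}=O(r_n^4).
$$
Theorem 3 then shows that the diameter is $O(r_n)$ with probability at least $1-\delta$. ∎
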